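\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\vect}{\mathtt{vec}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rk}{rk}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf Regression for matrix-valued data under arbitrary noise dependence
via studentized Kronecker factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the regression model $Y_i=\sum_k\beta_{1k}X_i\beta_{2k}^\top+E_i$
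with $p_1\times p_2$ responses, when nothing is known about the dependence
within $E_i$ and the sample is far too small to estimate it. The errors are
either Gaussian with any covariance or, if the design is Gaussian, arbitrary.
We give a polynomial-time spectral estimator whose error depends only on the
noise along the unknown factors $\beta_{1k},\beta_{2k}$. Noise orthogonal to the
factors does not enter the bound, even when its spectral norm is arbitrarily
larger than the signal. There is no condition on the rank, the signal strength
or the singular value gaps, and only $O(\log(p_1+p_2))$ residual degrees of
freedom are used. The proof rests on a matrix analogue of Student's inequality:
although the residual row and column covariances need not be consistent, their
Kronecker \emph{sum} controls all Kronecker contrasts simultaneously. We show
that the rate is minimax optimal, that the logarithmic number of residual
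degrees of freedom cannot be reduced in general, and that the accuracy available
with a known covariance is unattainable.
\end{abstract}

\section{Introduction}\label{sec:intro}

Matrix-valued responses arise in neuroimaging, image analysis and econometrics.
Their entries are usually strongly dependent, and the number of observed matrices
is often smaller than the number of rows or columns. Given predictors
$X_i\in\R^{q_1\times q_2}$ and responses $Y_i\in\R^{p_1\times p_2}$, the general
linear model for such data is
\begin{equation}\label{eq:model}
\vect(Y_i)=\nu\,\vect(X_i)+\vect(E_i),\qquad i=1,\dots,n.
\end{equation}
A useful way to reduce its dimension is to suppose that $\nu$ is close to a short
sum $\sum_{k\le d}\beta_{2k}\otimes\beta_{1k}$, so that the mean of $Y_i$ is close
to $\sum_{k\le d}\beta_{1k}X_i\beta_{2k}^\top$.

The obstacle is the covariance of $\vect(E_i)$, which has on the order of
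$p_1^2p_2^2$ entries. \citet{DC} take it to be a Kronecker product and maximize
the likelihood. \citet{CT} avoid estimating it. Their KRO-PRO-FAC algorithm
rearranges the least squares estimate as in \citet{VP}, which produces a low-rank
matrix plus a noise matrix $N$, and then truncates its singular value
decomposition (SVD). They analyze errors with uncorrelated columns or rows, and
they ask for an efficient refinement that copes with strong dependence in both.

Strong dependence is a difficulty for low-rank estimation in general. The standard
bounds on the squared error have the form $d\|N\|^2$, with $\|N\|$ the spectral
norm \citep{BSW,KLT}. Refined perturbation bounds \citep{OVW} and optimal singular
value thresholding for correlated noise \citep{DGR} also need a signal at least of
the order of $\|N\|$. One strong common factor in the errors can make $\|N\|$
larger than the signal, even if that factor is unrelated to $\nu$.

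The known remedies assume structure in the noise. They take it to have independent
entries \citep{Landa}, independent rows or columns \citep{ZCW,ALP,DFHT}, or a
Kronecker product covariance \citep{ZM}. The closest work to ours is that of
\citet{GLR}, who use pure-noise samples to whiten the data before shrinking its
singular values. Their noise has iid columns whose covariance is well conditioned.
To our knowledge, no previous result removes $\|N\|$ from the error bound for an
unrestricted covariance.

In this paper we do so. Write $\nu=\sum_k\sigma_kV_k\otimes U_k$ for the Kronecker
SVD of $\nu$, and let $\omega_k=\E\|E_i^\top U_k\|_F^2+\E\|E_iV_k\|_F^2$ be the
noise energy along the $k$th pair of factors. For a well-conditioned design, our
estimator satisfies, with high probability,
\begin{equation}\label{eq:introbound}
\|\hat\nu-\nu\|_F^2\le C\sum_k\min\Bigl\{\sigma_k^2,\
\frac{q_1+q_2+\log(p_1+p_2)}{n}\,\omega_k\Bigr\}
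\end{equation}
as soon as $n\ge q_1q_2+C\log(p_1+p_2)$. The constant $C$ is absolute. The bound
holds for every $\nu$ and every Gaussian error distribution, and for a Gaussian
design it holds for arbitrary errors.

The main tool is a simultaneous Student-type inequality. Empirical Bernstein
inequalities for matrices \citep{WR,MR} need a prior bound on the spectral norm of
the observations, which then enters the deviation. The self-normalized inequalities
of \citet{HRMS} that avoid such a bound use squares centered at the true mean.
Ours uses only residuals, has no additive term, and adapts to the direction of
each contrast.

Section~\ref{sec:method} describes the estimator. Section~\ref{sec:theory} states
the upper bounds and the matching lower bounds. Section~\ref{sec:examples} compares
the estimator with KRO-PRO-FAC. It also shows that the rate stated by \citet{CT}
needs a stronger hypothesis than the one they impose. All proofs are in the
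appendix.

\section{Methodologies}\label{sec:method}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the
Frobenius norm, $\langle\cdot,\cdot\rangle$ for the trace inner product and
$\preceq$ for the semidefinite order. The letters $C,c$ denote positive absolute
constants whose values may change. A scalar function acts on a symmetric matrix
through its eigenvalues, and $A_+$ is the positive part of $A$. The symmetric
dilation of a matrix $M$ is
\[
\D(M)=\begin{bmatrix}0&M\\M^\top&0\end{bmatrix}.
\]
For $B=\diag(B_1,B_2)$ with blocks of orders $p_1$ and $p_2$, let
$B^{\uparrow}=\diag(I_{q_1}\otimes B_1,\,I_{q_2}\otimes B_2)$. Let $\X$,
$\mathcal Y$ and $\mathcal E$ have rows $\vect(X_i)^\top$, $\vect(Y_i)^\top$ and
$\vect(E_i)^\top$. We fix an error probability $\delta\in(0,1/2)$ and put
\[
p=p_1+p_2,\quad q=q_1+q_2,\quad m=n-q_1q_2,\quad
\ell=\log(p/\delta),\quad \kappa=\|(\X^\top\X)^{-1}\|.
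\]
For a well-conditioned design, $\kappa$ is of order $1/n$.

\subsection{Kronecker factorization and an oracle benchmark}

Let $R$ be the permutation of entries for which
$R(\beta_2\otimes\beta_1)=\vect(\beta_1)\vect(\beta_2)^\top$ whenever
$\beta_1\in\R^{p_1\times q_1}$ and $\beta_2\in\R^{p_2\times q_2}$. This is the
rearrangement of \citet{VP}, transposed. Fix an SVD
$M=R(\nu)=\sum_k\sigma_ku_kv_k^\top$ with $\sigma_1\ge\sigma_2\ge\dots>0$, and
write $u_k=\vect(U_k)$ and $v_k=\vect(V_k)$. Then
$\nu=\sum_k\sigma_kV_k\otimes U_k$. The number of terms is the Kronecker rank of
$\nu$, and we do not assume that it is small.

Let $\tilde\nu=\mathcal Y^\top\X(\X^\top\X)^{-1}$ be the least squares estimate.
Its rearrangement is
\begin{equation}\label{eq:N}
\tilde M=R(\tilde\nu)=M+N,\qquad N=\sum_{i=1}^nW_i\otimes E_i,
\end{equation}
where $W_i\in\R^{q_1\times q_2}$ and $\vect(W_i)^\top$ is the $i$th row of
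$\X(\X^\top\X)^{-1}$. Define
\begin{equation}\label{eq:omega}
\Sigma_1=\frac1n\sum_i\E\,E_iE_i^\top,\quad
\Sigma_2=\frac1n\sum_i\E\,E_i^\top E_i,\quad
\omega_k=\tr(U_k^\top\Sigma_1U_k)+\tr(V_k^\top\Sigma_2V_k).
\end{equation}

To interpret $\omega_k$, suppose that $\X^\top\X=nI$, that $q_1=q_2$, and that the
errors are centered and iid. An oracle who knows $v_k$ can estimate $\sigma_ku_k$
by $\tilde Mv_k$. One who knows $u_k$ can estimate $\sigma_kv_k$ by
$\tilde M^\top u_k$. Their mean squared errors add up to $q_1\omega_k/n$, while
dropping the component costs $\sigma_k^2$. In the spirit of \citet{DJ}, our
benchmark is therefore $\sum_k\min(\sigma_k^2,\,q\omega_k/n)$.

\subsection{Row and column studentization}

Let $\hat E_i$ be the least squares residual matrices, and set
\begin{equation}\label{eq:Sigmahat}
\hat\Sigma_1=\frac1m\sum_i\hat E_i\hat E_i^\top,\qquad
\hat\Sigma_2=\frac1m\sum_i\hat E_i^\top\hat E_i,\qquad
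\hat\Sigma=\diag(\hat\Sigma_1,\hat\Sigma_2).
\end{equation}
When $n\ll p$, these can be very poor estimates of $\Sigma_1$ and $\Sigma_2$.

\begin{example}
Let $q_1=q_2=1$, $X_i=1$ and $E_i=ag_i^\top$, where $a$ is a unit vector, the
$g_i\sim\mathcal N(0,I_{p_2})$ are independent, and $2\le n<p_2$. Then
$\Sigma_2=I$, but $\hat\Sigma_2$ has rank $n-1$. Almost surely there is a unit
vector $v$ with $\hat\Sigma_2v=0$ and $a^\top Nv\ne0$. The ordinary $t$-statistic
of this contrast is infinite. Normalizing by $\hat\Sigma_2$, or by the product
$\hat\Sigma_2\otimes\hat\Sigma_1$, fails for the same reason. On the other hand,
$a^\top\hat\Sigma_1a$ is large.
\end{example}

In this example, noise that the residuals miss on one side is visible on the
other. We will prove that this is always so. The right normalizer for the contrast
$\langle\tilde\nu-\nu,V\otimes U\rangle$, where $\|U\|_F=\|V\|_F=1$, is the sum
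\[
\hat\omega(U,V)=\tr(U^\top\hat\Sigma_1U)+\tr(V^\top\hat\Sigma_2V).
\]
The idea comes from an algebraic observation of \citet{Fl}: if $E$ has maximal rank
in a linear space of real matrices, then every member of the space maps the kernel
of $E$ into the range of $E$. Theorem~\ref{thm:student} can be read as a
quantitative version of this fact.

\subsection{Studentized KRO-PRO-FAC algorithm}

Let $f$ be the continuous function that vanishes outside $[1/2,2]$, has $f(1)=1$,
and is linear on $[1/2,1]$ and on $[1,2]$. For every real $y$,
\begin{equation}\label{eq:partition}
\sum_{j\in\mathbb Z}2^jf(2^{-j}y)=\max(y,0).
\end{equation}
Applied to $\D(\tilde M)$, this identity splits $\tilde M$ according to the size of
its singular values. We modify each term so that directions with large residual
variance are penalized, by an amount that depends on the scale.

\begin{description}
\item[\emph{Step} 1:] Compute $\tilde M=R(\tilde\nu)$ and the matrix $\hat\Sigma$
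in Eq.~\eqref{eq:Sigmahat}.
\item[\emph{Step} 2:] For a tuning parameter $\lambda>0$, compute
\begin{equation}\label{eq:estimator}
\hat A=\sum_{j\in\mathbb Z}2^j
f\bigl(2^{-j}\D(\tilde M)-4^{-j}\lambda\hat\Sigma^{\uparrow}\bigr).
\end{equation}
\item[\emph{Step} 3:] Let $\hat M$ be twice the upper right $p_1q_1\times p_2q_2$
block of $\hat A$, and return $\hat\nu=R^{-1}(\hat M)$. The estimated factors are
read from the SVD of $\hat M$.
\end{description}

By Eq.~\eqref{eq:partition}, the choice $\lambda=0$ would return $\tilde\nu$. For
scalars $y$ and $s>0$ we have $2^{-j}y-4^{-j}s\le y^2/(4s)$, so every term vanishes
when $y^2\le2s$. Eq.~\eqref{eq:estimator} is thus a matrix form of thresholding a
$t$-statistic. Unlike singular value shrinkage, it changes the singular vectors.

\begin{remark}
Put $D=p_1q_1+p_2q_2$. The terms of Eq.~\eqref{eq:estimator} with
$2^j\ge2\|\tilde M\|$ vanish. Omitting those with $2^j\le\epsilon$ changes
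$\hat\nu$ by at most $4\epsilon\sqrt D$ in Frobenius norm. Step 2 therefore needs
$O(\log(2+\|\tilde M\|/\epsilon))$ eigendecompositions of order $D$. When
$p_1q_1\asymp p_2q_2$, each has the same order of cost as a full SVD of $\tilde M$.
No likelihood is maximized and no noise covariance is inverted.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

We work in the two classical settings in which Student's test is exact.

\begin{condition}\label{cond:dist}
One of the following holds.
\begin{enumerate}
\item[(a)] The design $\X$ is fixed and has full column rank. The $\vect(E_i)$ are
iid $\mathcal N(0,\Sigma)$, where $\Sigma$ is any positive semidefinite matrix.
\item[(b)] The $\vect(X_i)$ are iid centered Gaussian vectors with a nonsingular
covariance. The errors $E_1,\dots,E_n$ are arbitrary fixed matrices.
\end{enumerate}
\end{condition}

\begin{condition}\label{cond:df}
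$m=n-q_1q_2\ge C_0\ell$ for a sufficiently large absolute constant $C_0$.
\end{condition}

\begin{remark}
In case (b), the matrices $\Sigma_1,\Sigma_2$ in Eq.~\eqref{eq:omega} are averages
over the realized errors. By conditioning, this case covers all random errors that
are independent of the design. They may be biased, dependent across $i$, or without
moments.
\end{remark}

Our first result bounds all Kronecker contrasts at once.

\begin{theorem}\label{thm:student}
There is an absolute constant $C_1$ such that, under Conditions~\ref{cond:dist}
and~\ref{cond:df}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:student}
\langle\tilde\nu-\nu,\,V\otimes U\rangle^2\le C_1\,\kappa\,(q+\ell)\,\hat\omega(U,V)
\end{equation}
for all $U\in\R^{p_1\times q_1}$ and $V\in\R^{p_2\times q_2}$ with
$\|U\|_F=\|V\|_F=1$.
\end{theorem}

The right side is computed from the data. Eq.~\eqref{eq:student} therefore gives
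simultaneous confidence intervals, which remain valid for contrasts chosen after
seeing the data. For comparison, Hotelling's intervals require $m\ge p_1p_2$. We
now state the main result.

\begin{theorem}\label{thm:oracle}
Suppose that Conditions~\ref{cond:dist} and~\ref{cond:df} hold, and let
$\lambda=64C_1\kappa(q+\ell)$. For every $\nu$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:oracle}
\|\hat\nu-\nu\|_F^2\le
C\sum_k\min\bigl\{\sigma_k^2,\ \kappa\,(q+\ell)\,\omega_k\bigr\}.
\end{equation}
\end{theorem}

The tuning parameter involves neither the rank nor the noise level. If
$\kappa\asymp1/n$, the bound is within a factor $O(1+\ell/q)$ of the oracle
benchmark, and hence within a constant factor once $q\ge\ell$. It does not change
when each $E_i$ is perturbed by a matrix $E_i'$ with $U_k^\top E_i'=0$ and
$E_i'V_k=0$ for all $k$, provided that Condition~\ref{cond:dist} still holds.

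The theorem has the following consequences for the factors, and for errors about
which only a variance bound is known.

\begin{corollary}\label{cor:factors}
In the setting of Theorem~\ref{thm:oracle}, let $\nu$ have Kronecker rank $d$, and
put $r^2=C\kappa(q+\ell)\sum_{k\le d}\omega_k$. Let $\mathcal U,\mathcal V$ and
$\hat{\mathcal U},\hat{\mathcal V}$ be the leading $d$-dimensional singular
subspaces of $M$ and $\hat M$, and let $\hat\sigma_k$ be the singular values of
$\hat M$. With probability at least $1-\delta$,
\[
\max_{k\le d}|\hat\sigma_k-\sigma_k|\le r,\qquad
\max\bigl\{\|\sin\Theta(\hat{\mathcal U},\mathcal U)\|_F,\
\|\sin\Theta(\hat{\mathcal V},\mathcal V)\|_F\bigr\}\le 2r/\sigma_d.
\]
\end{corollary}

\begin{corollary}\label{cor:generic}
In the setting of Theorem~\ref{thm:oracle}, suppose that
$n^{-1}\sum_i\E\,E_i(s,t)^2\le1$ for every entry $(s,t)$. Fix any $\nu_0$ of
Kronecker rank $d$, and consider $\nu=(D_2\otimes D_1)\nu_0$ for diagonal sign
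matrices $D_1,D_2$. For all but a fraction $\epsilon$ of the sign patterns, with
probability at least $1-\delta$,
\[
\|\hat\nu-\nu\|_F^2\le C\epsilon^{-1}\kappa\,d\,p\,(q+\ell).
\]
\end{corollary}

For typical factors, then, arbitrary dependence costs at most a logarithm relative
to iid noise, at every signal strength.

We turn to lower bounds. Take $p_1=p_2=p_0$, $q_1=q_2=q_0$ and a fixed design with
$\X^\top\X=nI$. Let $\mathcal P(d,\omega)$ be the set of pairs $(\nu,\Sigma)$ in
Condition~\ref{cond:dist}(a) such that $\nu$ has Kronecker rank at most $d$ and
$\omega_k\le\omega$ for all $k$. We call a squared error $t$ \emph{unavoidable} on
a set $\mathcal P$ if
\[
\inf_{\check\nu}\ \sup_{(\nu,\Sigma)\in\mathcal P}
\Prob\bigl(\|\check\nu-\nu\|_F^2\ge t\bigr)\ge\tfrac12,
\]
where the infimum is over all functions of the data.

\begin{theorem}\label{thm:lower}
Let $p_0\ge C$, $1\le d\le\sqrt{p_0}$ and $\omega>0$.
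\begin{enumerate}
\item[(i)] The squared error $c\,d\,\omega\,(q_0+\log p_0)/n$ is unavoidable on
$\mathcal P(d,\omega)$.
\item[(ii)] If $q_0=1$, the squared error $p_0^{1/(4n)}\,\omega\log p_0/(16n)$ is
unavoidable on $\mathcal P(1,\omega)$.
\item[(iii)] If $n\le cp_0^2$, there is a subset of $\mathcal P(d,\omega)$ on which
the squared error $c\,d\,\omega\,q_0/n$ is unavoidable, although $\nu$ can be
recovered exactly from the data and $\Sigma$.
\end{enumerate}
\end{theorem}

By (i), Theorem~\ref{thm:oracle} gives the minimax rate, including its logarithm,
without knowledge of $d$ or $\omega$. By (ii), no estimator satisfies
Eq.~\eqref{eq:oracle} with $\delta=1/4$ when $q_0=1$ and $m=o(\log p)$. The order
in Condition~\ref{cond:df} is therefore sharp for scalar predictors. By (iii), our
benchmark cannot be replaced by any multiple of the risk attainable with a known
covariance, unless $n$ is of order $p_1p_2$.

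\section{Worked examples}\label{sec:examples}

We compare the two algorithms analytically. Let $q_1=q_2=1$, $X_i=1$ and
$p_1=p_2=p_0$, with $\log p_0\ll n\ll p_0$ and $\delta=1/p_0$. Let the columns of
the $E_i$ be iid $\mathcal N(0,I+\mathbf 1\mathbf 1^\top)$. Every entry has variance
$2$ and the covariance is block diagonal, so Condition~2 of \citet{CT} holds. Here
$\Sigma_1=p_0(I+\mathbf 1\mathbf 1^\top)$ and $\Sigma_2=2p_0I$.

\subsection{A noise factor orthogonal to the signal}

Let $M=\sigma_1uv^\top$ with $u\perp\mathbf 1$ and $\sigma_1=p_0/(8\sqrt n)$. With
probability tending to one,
$\|N\|\ge\|N^\top\mathbf 1\|/\sqrt{p_0}\ge4\sigma_1$. A truncated SVD of $\tilde M$
of any positive rank then has error at least $\|N\|-2\sigma_1\ge2\sigma_1$. So
KRO-PRO-FAC does worse than the zero estimate, however its rank is selected.

In contrast, $\omega_1=3p_0$, and Theorem~\ref{thm:oracle} gives
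$\|\hat\nu-\nu\|_F/\|\nu\|_F\le C\sqrt{\log p_0/p_0}$. The same bound holds if we
add $(I-uu^\top)E_i'(I-vv^\top)$ to $E_i$, where the $E_i'$ are iid centered
Gaussian matrices with any covariance, independent of the $E_i$. The resulting
noise generally has neither independent columns nor a Kronecker product covariance.

\subsection{A noise factor aligned with the signal}

Now let $M=ub^\top$ with $u=\mathbf 1/\sqrt{p_0}$ and
$b\in[\sqrt{p_0},2\sqrt{p_0}]^{p_0}$. Then $\sigma_1\asymp p_0$ and
$\omega_1\asymp p_0^2$. Even if $u$ and $\Sigma$ are known, the statistic
$\tilde M^\top u\sim\mathcal N(b,(p_0+1)I/n)$ is sufficient for $b$. By fact (F5)
in the appendix, a relative error of order $n^{-1/2}$ is unavoidable.
Theorem~\ref{thm:oracle} attains this order up to a factor $\sqrt{\log p_0}$.

Corollary~1 of \citet{CT} asserts the relative error $O((np_0)^{-1/2})$ in this
example, so it does not hold as stated. Its proof needs a bound on the spectral
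norms of the covariance blocks, and not only on their diagonal entries.
Corollary~\ref{cor:generic} shows that, for our estimator, a variance bound does
give that rate for typical factors, up to a logarithm and with no block structure.

\section{Conclusion}

In Kronecker-factored regression, logarithmically many residual degrees of freedom
are enough to remove the effect of all noise orthogonal to the factors, whatever its
dependence. The case $q_1=q_2=1$ gives the same conclusion for low-rank matrix
denoising from replicates.

Three questions remain. First, our proof does not cover a fixed design combined
with non-Gaussian errors. Second, we have not optimized $C_1$ or studied the
estimator numerically, and practical use will need a calibration of $\lambda$.
Third, when the covariance is known to be a Kronecker product, whitening can improve
on our benchmark. Theorem~\ref{thm:lower}(iii) rules out such a gain in general,
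and it would be useful to characterize the covariance classes that allow it.

\appendix
\section{Proofs of Stated Results}

\subsection{Preliminaries}\label{app:prelim}

We use the following known facts. A standard Gaussian matrix has iid
$\mathcal N(0,1)$ entries.

\begin{itemize}
\item[(F1)] \emph{Gaussian concentration} \citep[Chapters 2 and 6]{Wa}. If $G$ is
standard Gaussian and $\varphi\ge0$ is $L$-Lipschitz, then
$\Prob(\varphi(G)>\E\varphi(G)+Lt)\le e^{-t^2/2}$. Hence
$(\E\varphi(G)^{2k})^{1/2k}\le\E\varphi(G)+L\sqrt{2k}$ for integers $k\ge1$. If $G$
is $a\times b$ with $a\ge b$, then $\E\|G\|\le\sqrt a+\sqrt b$, and its smallest
singular value is below $\sqrt a-\sqrt b-t$ with probability at most $e^{-t^2/2}$.

\item[(F2)] \emph{Matrix Chernoff bound} \citep{Ta}. Consider $m$ iid symmetric
matrices of order $p$ with mean $I$ and eigenvalues in $[0,L]$. Their average is
$\succeq I/2$ with probability at least $1-pe^{-m/(8L)}$.

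\item[(F3)] \emph{Pairing inequality} \citep{Bu}. For symmetric matrices $T_i$ and a
pairing $\pi$ of $\{1,\dots,2k\}$,
\[
\Bigl|\sum_{(i_1,\dots,i_{2k})\sim\pi}\tr(T_{i_1}\cdots T_{i_{2k}})\Bigr|
\le\tr\Bigl[\Bigl(\sum_iT_i^2\Bigr)^k\Bigr].
\]
The sum is over the index sequences that are constant on each pair of $\pi$.

\item[(F4)] \emph{Anti-concentration} \citep[Theorem 8]{CW}. If $\chi$ is a
nonzero, nonnegative polynomial of degree at most $k$ in standard Gaussian
variables, then $\Prob(\chi\le\epsilon\,\E\chi)\le Ck\epsilon^{1/k}$.

\item[(F5)] \emph{Normal means} \citep[by Fano's method; see][Chapter 15]{Wa}.
Observe $\mathcal N(\mu,s^2I_D)$ with $D\ge C$. Every cube of side $s$ contains a
finite set such that, for $\mu$ uniform on it, every estimator has squared error at
least $cs^2D$ with probability at least $3/4$. If $d\le\sqrt D$, the same holds with
error $cs^2d\log D$ for a finite set of $d$-sparse vectors.
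\end{itemize}

A \emph{uniform frame} is a uniformly distributed matrix with orthonormal columns.
The next lemma is a version of a known comparison principle \citep{Tb}.

\begin{lemma}\label{lem:haar}
Let $F$ be an $n\times r$ uniform frame with $r<n$, let $G$ be an $n\times r$
standard Gaussian matrix, and let $\Gamma$ be a fixed $r\times r$ matrix. For every
seminorm $\varphi$ and every integer $k\ge1$,
\[
\E\varphi(F\Gamma)^{2k}\le(2\|\Gamma\|^2/n)^k\,\E\varphi(G)^{2k}.
\]
\end{lemma}

\begin{proof}
Write $G=F\Lambda^{1/2}$, where $\Lambda=G^\top G$ is independent of $F$. By
rotation invariance, $\E\Lambda^{1/2}=aI$ for some $a>0$. Also $\E\Lambda=nI$ and
$\E\Lambda^2=n(n+r+1)I$. H\"older's inequality for a uniformly chosen eigenvalue of
$\Lambda$ gives $a^2\ge n^2/(n+r+1)\ge n/2$. By Jensen's inequality,
$\E\varphi(F\Gamma)^{2k}\le a^{-2k}\E\varphi(G\Gamma)^{2k}$. Finally, $\Gamma$ is
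$\|\Gamma\|$ times a convex combination of orthogonal matrices, so
$\E\varphi(G\Gamma)^{2k}\le\|\Gamma\|^{2k}\E\varphi(G)^{2k}$.
\end{proof}

\noindent\textbf{Reduction to fixed errors.} In the proofs of
Theorems~\ref{thm:student} and~\ref{thm:oracle} we may assume that
\begin{equation}\label{eq:reduction}
E_1,\dots,E_n\text{ and }\X^\top\X\text{ are fixed, and }
F=\X(\X^\top\X)^{-1/2}\text{ is a uniform frame.}
\end{equation}
In case (b), this follows by conditioning on $\X^\top\X$. In case (a), let $O$ be an
independent uniform orthogonal matrix of order $n$. Then $O^\top\mathcal E$ has the
same law as $\mathcal E$. Replacing $(\X,O^\top\mathcal E)$ by $(O\X,\mathcal E)$
changes none of $N$, $\hat\Sigma$ and $\kappa$. We make this replacement and
condition on $\mathcal E$.

\subsection{Proof of Theorem~\ref{thm:student}}

For each scale $\tau>0$ we construct a deterministic matrix $B$. It is small enough
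to be dominated by the residuals (Step 2), and large enough to normalize the noise
when applied on both sides (Steps 3 and 4). Step 5 combines the scales.

\medskip\noindent\textbf{Step 1: Gaussian residuals.}
Let $\Pi=I-FF^\top$. Its range is a uniformly distributed subspace of dimension $m$.
On an extended probability space, it is therefore the column space of an $n\times m$
standard Gaussian matrix $G'$. The dependence between $G'$ and $F$ is harmless,
because we only use union bounds. Put
\[
H_j=n^{-1/2}\sum_{i=1}^nG'_{ij}\,\D(E_i),\qquad \Psi=\frac1m\sum_{j=1}^mH_j^2.
\]
The $H_j$ are iid copies of a centered Gaussian symmetric matrix $H$, and $\Psi$ is
block diagonal. The linear map
$\Omega\mapsto\sum_{i,i'}\Omega_{ii'}\D(E_i)\D(E_{i'})$ preserves positive
semidefiniteness. It sends $\Pi$ to $m\hat\Sigma$ and $G'G'^\top$ to $nm\Psi$. By
(F1), $G'G'^\top\preceq9n\Pi$ with probability at least $1-e^{-n/2}$. On this event,
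\begin{equation}\label{eq:Psi}
\Psi\preceq9\hat\Sigma.
\end{equation}

\noindent\textbf{Step 2: A truncated covariance.}
Fix $\tau>0$ and consider the equation
\begin{equation}\label{eq:fixed}
B=\tau^2I+16\,\E\bigl[H(I+HB^{-1}H)^{-1}H\bigr],
\end{equation}
which has the form of a regularized scatter equation \citep[cf.][]{Ma}. The block
diagonal matrices with $\tau^2I\preceq B\preceq\tau^2I+16\,\E H^2$ form a compact
convex set, and the right side maps this set continuously into itself. By Brouwer's
theorem there is a solution $B=\diag(B_1,B_2)$. Let $\phi(x)=x/(1+x)$. Multiplying
Eq.~\eqref{eq:fixed} on both sides by $B^{-1/2}$ gives
\begin{equation}\label{eq:fixed2}
I=\tau^2B^{-1}+16\,\E\,\phi(B^{-1/2}H^2B^{-1/2}).
\end{equation}
So the iid matrices $\tau^2B^{-1}+16\phi(B^{-1/2}H_j^2B^{-1/2})$ have mean $I$ and
eigenvalues in $[0,17]$. By (F2) and $\phi(x)\le x$, with probability at least
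$1-pe^{-m/136}$,
\begin{equation}\label{eq:Bdominated}
B\preceq2\tau^2I+32\Psi.
\end{equation}

\noindent\textbf{Step 3: Removing the truncation.}
Let $T=\tau B^{-1/2}HB^{-1/2}$ and $w=\|\E T^2\|$. We claim that $w<1/6$. Since
$\tau^2B^{-1}\preceq I$, we have $T^2\preceq B^{-1/2}H^2B^{-1/2}$. The function
$\phi$ is operator monotone, so Eq.~\eqref{eq:fixed2} gives
$\E\phi(T^2)\preceq I/16$.

Write $T=\sum_ig_iT_i$ with iid standard normal $g_i$, where
\[
T_i=\D(A_i),\qquad A_i=n^{-1/2}\,\tau\,B_1^{-1/2}E_iB_2^{-1/2}.
\]
Then $\E T^4=\sum_{i,j}(T_i^2T_j^2+T_iT_j^2T_i+T_iT_jT_iT_j)$. The first two sums
are $\preceq w^2I$. So is the third, because for a unit vector $x$,
\[
\sum_{i,j}\langle T_jT_ix,\,T_iT_jx\rangle\le\sum_{i,j}\|T_jT_ix\|^2\le w^2.
\]
For $t\in[0,1]$ and $y\ge0$ we have $\phi(y)\ge\phi(ty)\ge ty-t^2y^2$. Evaluating
$\E\phi(T^2)$ at a top eigenvector of $\E T^2$ gives $tw-3t^2w^2\le1/16$. If
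$w\ge1/6$, the choice $t=1/(6w)$ yields $1/12\le1/16$, which is false. This proves
the claim.

\medskip\noindent\textbf{Step 4: Concentration at one scale.}
By Eq.~\eqref{eq:N},
\[
\mathbf T:=\tau(B^{\uparrow})^{-1/2}\,\D(N)\,(B^{\uparrow})^{-1/2}
=\D\Bigl(\sqrt n\sum_iW_i\otimes A_i\Bigr).
\]
The vectors $\vect(W_i)^\top$ are the rows of $F(\X^\top\X)^{-1/2}$. Let $G_i$ be
independent $q_1\times q_2$ standard Gaussian matrices. By Lemma~\ref{lem:haar},
\[
\E\|\mathbf T\|^{2k}\le(2\kappa)^k\,\E\Bigl\|\sum_iG_i\otimes A_i\Bigr\|^{2k}
\le(2\kappa)^k\,\E\tr\Bigl[\Bigl(\sum_i\D(G_i)\otimes T_i\Bigr)^{2k}\Bigr].
\]
The second inequality holds because the first sum is a submatrix of the second.

We bound the last moment by the method of \citet{HT}. By Wick's formula it equals
$\sum_\pi c_\pi\sum_{(i_1,\dots,i_{2k})\sim\pi}\tr(T_{i_1}\cdots T_{i_{2k}})$, where
$c_\pi$ is the contribution of the pairing $\pi$ to $\E\tr[\D(G_1)^{2k}]$. Each
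$c_\pi$ is a sum of traces of products of matrices with nonnegative entries, so
$c_\pi\ge0$. By (F3) and Step 3, each inner sum is at most $p$. By (F1),
$\sum_\pi c_\pi\le q(\sqrt{q_1}+\sqrt{q_2}+\sqrt{2k})^{2k}$. Hence
\[
\E\|\mathbf T\|^{2k}\le pq\,\{6\kappa(q+2k)\}^k.
\]
Let $\eta\in(0,1)$ and take $k=\lceil\log(pq/\eta)\rceil$. By Markov's inequality,
$\|\mathbf T\|^2\le6e\kappa(q+2k)$ with probability at least $1-\eta$. Define
$|x|_\tau^2=\tau\|x\|^2+\tau^{-1}x^\top\Psi^{\uparrow}x$. Together with
Eq.~\eqref{eq:Bdominated}, this shows that for each fixed $\tau$, with probability
at least $1-\eta-pe^{-m/136}$,
\begin{equation}\label{eq:onescale}
|x^\top\D(N)y|\le b\,|x|_\tau|y|_\tau\quad\text{for all }x,y,
\qquad\text{where } b^2=C\kappa\{q+\log(p/\eta)\}.
\end{equation}

\noindent\textbf{Step 5: All scales.}
We first show that only polynomially many scales matter, whatever the conditioning
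of the noise. Let $\psi_1\ge\dots\ge\psi_p$ be the eigenvalues of $\Psi$, and let
$\chi_r$ be their $r$th elementary symmetric function. It is a nonnegative
polynomial in $G'$ of degree at most $2p$. Let $r_0\ge0$ be the largest $r$ for which
this polynomial is nonzero, so that $\rk\Psi=r_0$ almost surely. By (F4) and Markov's
inequality, with probability at least $1-\delta/8$,
\[
|\log\chi_r-\log\E\chi_r|\le Cp\ell\qquad\text{for all }r\le r_0.
\]
Also $\psi_1\cdots\psi_r\le\chi_r\le2^p\psi_1\cdots\psi_r$. On this event, each
$\log\psi_r$ with $r\le r_0$ is therefore within $Cp\ell$ of a deterministic number.
So there is a deterministic set $\mathcal T$ of at most $Cp^2\ell$ positive numbers
such that, on this event, every nonzero $\sqrt{\psi_r}$ is within a factor $2$ of a
member of $\mathcal T$.

Take $\eta=\delta/\{16(|\mathcal T|+1)\}$. Then $\log(p/\eta)\le C\ell$. Hence
$b^2\le C\kappa(q+\ell)$, and $pe^{-m/136}\le\eta$ by Condition~\ref{cond:df}. At
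any fixed $\tau$, Eq.~\eqref{eq:onescale} fails with probability at most $2\eta$. By
Fatou's lemma, the probability that it fails at $\tau=2^{-j}$ for all large $j$ is
also at most $2\eta$. Consequently, with probability at least $1-\delta/4$:
\begin{itemize}
\item Eq.~\eqref{eq:onescale} holds, with $2b$ in place of $b$, whenever $\tau^2$ is
a nonzero eigenvalue of $\Psi$;
\item Eq.~\eqref{eq:onescale} holds along a sequence $\tau\to0$, so
$x^\top\D(N)x=0$ for all $x\in\ker\Psi^{\uparrow}$.
\end{itemize}

On this event, let $x$ be a unit vector and put $t=(x^\top\Psi^{\uparrow}x)^{1/2}$.
We show that
\begin{equation}\label{eq:allscales}
|x^\top\D(N)x|\le16\,b\,t.
\end{equation}
Split $x=x_-+x_+$ along the eigenspaces of $\Psi^{\uparrow}$ with eigenvalues
$\le t^2$ and $>t^2$. Let $t_-^2$ be the largest eigenvalue of the first kind and
$t_+^2$ the smallest of the second. Then
\[
|x_-|_{t_-}^2\le2t,\qquad |x_-|_{t_+}^2\le2t_+,\qquad
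|x_+|_{t_+}^2\le2t^2/t_+\le2t.
\]
Expand $x^\top\D(N)x$ into four terms. Use the scale $t_-$ for
$x_-^\top\D(N)x_-$ and the scale $t_+$ for the other three. Each term is then at
most $4bt$ in absolute value. If $t_-=0$, the first term vanishes. If no eigenvalue
exceeds $t^2$, the other three vanish. This proves Eq.~\eqref{eq:allscales}.

Finally, take $x=(\vect(U)^\top,\vect(V)^\top)^\top/\sqrt2$. Then
$x^\top\D(N)x=\langle\tilde\nu-\nu,V\otimes U\rangle$, and
$t^2\le\frac92\hat\omega(U,V)$ by Eq.~\eqref{eq:Psi}. The total failure probability
is at most $\delta/4+e^{-n/2}\le\delta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

We need a deterministic perturbation bound in which the spectral norm of the
perturbation does not appear.

\begin{lemma}\label{lem:perturb}
Let $A$, $Z$ and $S\succeq0$ be real symmetric matrices such that
\begin{equation}\label{eq:form}
|x^\top Zx|\le\tfrac14\|x\|\,\|S^{1/2}x\|\qquad\text{for all }x.
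\end{equation}
Let $A=\sum_k\alpha_kw_kw_k^\top$ be an eigendecomposition, and put
$s_k=w_k^\top Sw_k+\|Zw_k\|^2$ and $K_j=2^{-j}(A+Z)-4^{-j}S$. Then
\[
\Bigl\|\sum_{j\in\mathbb Z}2^jf(K_j)-A_+\Bigr\|_F^2
\le C\sum_{k:\,\alpha_k>0}\min(\alpha_k^2,s_k).
\]
\end{lemma}

\begin{proof}
For a complex matrix $L$ with singular values $\sigma_r(L)$, define
\[
\rho(L)=\min_{L'}\bigl\{\rk L'+\|L-L'\|_F^2\bigr\}=\sum_r\min\{1,\sigma_r(L)^2\}.
\]
From the first expression, $\rho(L^\top)=\rho(L)$ and
\begin{equation}\label{eq:rho}
\begin{gathered}
\rho(L+\tilde L)\le2\rho(L)+2\rho(\tilde L),\qquad
\rho(\tilde LL)\le\max(1,\|\tilde L\|^2)\,\rho(L),\\
\rho(L^\top L)\le2\rho(L).
\end{gathered}
\end{equation}
For the last inequality, choose a minimizer $L'$ with $\|L-L'\|\le1$, and note that
$L^\top L-(L-L')^\top(L-L')$ has rank at most $2\rk L'$.

Steps 1 and 2 show that, for every Lipschitz function $h$ supported in $[1/4,4]$,
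\begin{equation}\label{eq:single}
\|h(K_j)-h(2^{-j}A)\|_F^2\le C_h\,\varepsilon_j,\qquad
\varepsilon_j=\sum_{k:\,\alpha_k>2^j/8}\min\Bigl(1,\frac{s_k}{2^j\alpha_k}\Bigr),
\end{equation}
where $C_h$ depends only on $h$. Eq.~\eqref{eq:form} is preserved when $(A,Z,S)$ is
replaced by $(2^{-j}A,2^{-j}Z,4^{-j}S)$. It is therefore enough to treat $j=0$. Write
$K=A+Z-S$.

\medskip\noindent\textbf{Step 1: Decoupling.}
Let $P$ be the spectral projection of $A$ for the eigenvalues above $1/8$. Put
$Q=I-P$ and $K'=PAP+QKQ$. Eq.~\eqref{eq:form} gives $Z\preceq I/32+S/2$, and so
\begin{equation}\label{eq:coercive}
QKQ\preceq\tfrac14Q-\tfrac12QSQ.
\end{equation}
In particular, $h(K')=h(A)$.

Let $J=(K'-\ii I)^{-1/2}$, where $\ii^2=-1$ and any branch of the square root is
used. Then $J^\top=J$, $\|J\|\le1$, and $J$ commutes with $P$. Put
\[
L_1=ZPJ,\qquad L_2=S^{1/2}PJ,\qquad L_3=S^{1/2}QJ.
\]
Since $\frac12-2y\le3|y-\ii|$ for all real $y$, Eq.~\eqref{eq:coercive} gives
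$\|L_3\|^2\le3$. For $r=1,2$, we have $\|L_rw_k\|^2\le s_k/\alpha_k$ if
$\alpha_k>1/8$, and $L_rw_k=0$ otherwise. Placing the directions with $s_k>\alpha_k$
in the low-rank part shows that $\rho(L_1),\rho(L_2)\le\varepsilon_0$. Now
$K-K'=ZP+PZQ-PSP-QSP-PSQ$, so
\[
T:=J(K-K')J=JL_1+L_1^\top QJ-L_2^\top L_2-L_3^\top L_2-L_2^\top L_3.
\]
By Eq.~\eqref{eq:rho}, $\rho(T)\le C\varepsilon_0$.

\medskip\noindent\textbf{Step 2: Resolvents.}
We have $K-\ii I=J^{-1}(I+T)J^{-1}$. Hence $I+T$ is invertible, and
\[
\Delta:=(K-\ii I)^{-1}-(K'-\ii I)^{-1}=J\{(I+T)^{-1}-I\}J.
\]
Write $T=T'+T''$, where $T'$ is the part of the SVD with singular values above
$1/2$. Then $\rk T'\le4\rho(T)$, $\|T''\|\le1/2$ and $\|T''\|_F^2\le\rho(T)$. The
matrix $(I+T)^{-1}-(I+T'')^{-1}$ has rank at most $\rk T'$, and
$\|(I+T'')^{-1}-I\|_F\le2\|T''\|_F$. Thus $\rho(\Delta)\le8\rho(T)$. Because
$\|\Delta\|\le2$, it follows that
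$\|\Delta\|_F^2\le4\rho(\Delta)\le C\varepsilon_0$.

Let $(y_r,x_r)$ and $(y_s',x_s')$ be orthonormal eigenpairs of $K$ and $K'$. For any
complex-valued function $g$,
\[
\|g(K)-g(K')\|_F^2=\sum_{r,s}|g(y_r)-g(y_s')|^2\langle x_r,x_s'\rangle^2.
\]
Since $h$ is Lipschitz with compact support,
$|h(y)-h(y')|^2\le C_h|(y-\ii)^{-1}-(y'-\ii)^{-1}|^2$ for all real $y,y'$. Hence
$\|h(K)-h(K')\|_F^2\le C_h\|\Delta\|_F^2$, which proves Eq.~\eqref{eq:single}.

\medskip\noindent\textbf{Step 3: Summing over scales.}
Put $\Delta_j=f(K_j)-f(2^{-j}A)$. By Eq.~\eqref{eq:partition}, the matrix to be
bounded is $\sum_j2^j\Delta_j$. Let $P_j$ be the spectral projection of $A$ for
$[2^{j-2},2^{j+2}]$, and let $Q_j=I-P_j$. Then
\[
\Delta_j=P_j\Delta_j+Q_j\Delta_jP_j+\Xi_j,\qquad \Xi_j=Q_jf(K_j)Q_j.
\]
We have $P_jP_{j'}=0$ when $|j-j'|\ge5$. By orthogonality within each residue class
modulo $5$, the sums $\sum_j2^jP_j\Delta_j$ and $\sum_j2^jQ_j\Delta_jP_j$ each have
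squared Frobenius norm at most
$5\sum_j4^j\|\Delta_j\|_F^2\le C\sum_j4^j\varepsilon_j$.

For the remaining terms, fix a Lipschitz function $h$ that is supported in $[1/4,4]$
and equals $1$ on $[1/2,2]$. Then $f\le h^2$ and $h(2^{-j}A)Q_j=0$. By
Eq.~\eqref{eq:single}, $\tr\Xi_j\le\|h(K_j)Q_j\|_F^2\le C\varepsilon_j$. Since
$0\preceq\Xi_j\preceq I$,
\[
\Bigl\|\sum_j2^j\Xi_j\Bigr\|_F^2\le2\sum_j\sum_{j'\le j}2^{j+j'}\tr\Xi_j
\le C\sum_j4^j\varepsilon_j.
\]
Summing the geometric series completes the proof:
\[
\sum_j4^j\varepsilon_j
=\sum_{k:\,\alpha_k>0}\ \sum_{j:\,2^j<8\alpha_k}
\min\Bigl(4^j,\frac{2^js_k}{\alpha_k}\Bigr)
\le C\sum_{k:\,\alpha_k>0}\min(\alpha_k^2,s_k).\qedhere
\]
\end{proof}

We apply Lemma~\ref{lem:perturb} with $A=\D(M)$, $Z=\D(N)$ and
$S=\lambda\hat\Sigma^{\uparrow}$. Any vector $x$ has blocks $a\,\vect(U)$ and
$b\,\vect(V)$ with $a,b\ge0$ and $\|U\|_F=\|V\|_F=1$. On the event of
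Theorem~\ref{thm:student},
\[
(x^\top Zx)^2\le4a^2b^2\,\frac{\lambda}{64}\,\hat\omega(U,V)
\le\frac1{16}(a^2+b^2)\,x^\top Sx,
\]
which is Eq.~\eqref{eq:form}. The positive eigenvalues of $A$ are the $\sigma_k$,
with eigenvectors $(u_k^\top,v_k^\top)^\top/\sqrt2$. The upper right block of $A_+$
is $M/2$. Since $R$ preserves the Frobenius norm,
\begin{equation}\label{eq:det}
\|\hat\nu-\nu\|_F^2\le C\sum_k\min\bigl\{\sigma_k^2,\
\lambda\hat\omega(U_k,V_k)+\|Nv_k\|^2+\|N^\top u_k\|^2\bigr\}.
\end{equation}

It remains to bound the random terms. Let
$\mathcal K=\{k:\sigma_k^2>\kappa(q+\ell)\omega_k\}$, which is nonrandom given
$\kappa$, and put
\[
\bar\omega=\frac1n\sum_{i=1}^n\sum_{k\in\mathcal K}
\bigl(\|E_i^\top U_k\|_F^2+\|E_iV_k\|_F^2\bigr).
\]
In case (b), $\bar\omega=\sum_{k\in\mathcal K}\omega_k$. In case (a),
$\E\bar\omega=\sum_{k\in\mathcal K}\omega_k$, and $\sqrt{\bar\omega}$ is a function
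of standard Gaussian variables with Lipschitz constant at most
$(\E\bar\omega/n)^{1/2}$. By (F1), $\bar\omega\le4\sum_{k\in\mathcal K}\omega_k$ with
probability at least $1-e^{-n/2}$.

Now work under \eqref{eq:reduction}. Let $\mathcal L$ be a fixed linear map from
$n\times r$ matrices to a Euclidean space, where $r<n$, and let $F^*$ be an
$n\times r$ uniform frame. Apply Lemma~\ref{lem:haar}, (F1) and Markov's inequality
with $k=\lceil\log(8/\delta)\rceil$. With probability at least $1-\delta/8$,
\begin{equation}\label{eq:linear}
\|\mathcal L(F^*\Gamma)\|^2\le
Cn^{-1}\|\Gamma\|^2\bigl(\|\mathcal L\|_F^2+\ell\,\|\mathcal L\|^2\bigr).
\end{equation}
We use this twice.

First, $Nv_k=\vect(\sum_iE_iV_kW_i^\top)$ and
$N^\top u_k=\vect(\sum_iE_i^\top U_kW_i)$. The collection of these vectors over
$k\in\mathcal K$ is a linear function $\mathcal L$ of $F(\X^\top\X)^{-1/2}$. It
satisfies $\|\mathcal L\|_F^2\le qn\bar\omega$ and, by the Cauchy--Schwarz
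inequality, $\|\mathcal L\|^2\le n\bar\omega$. So Eq.~\eqref{eq:linear} gives
\[
\sum_{k\in\mathcal K}\bigl(\|Nv_k\|^2+\|N^\top u_k\|^2\bigr)
\le C\kappa(q+\ell)\,\bar\omega.
\]

Second, write $\Pi=F'F'^\top$ with $F'$ an $n\times m$ uniform frame. Then
\[
m\sum_{k\in\mathcal K}\hat\omega(U_k,V_k)=\sum_{j=1}^m\sum_{k\in\mathcal K}
\Bigl(\Bigl\|\sum_iF'_{ij}E_i^\top U_k\Bigr\|_F^2
+\Bigl\|\sum_iF'_{ij}E_iV_k\Bigr\|_F^2\Bigr).
\]
This is $\|\mathcal L(F')\|^2$ for a map with $\|\mathcal L\|_F^2=mn\bar\omega$ and
$\|\mathcal L\|^2\le n\bar\omega$. Since $\ell\le m$, Eq.~\eqref{eq:linear} gives
$\sum_{k\in\mathcal K}\hat\omega(U_k,V_k)\le C\bar\omega$.

In Eq.~\eqref{eq:det}, use these two bounds for $k\in\mathcal K$, and use
$\sigma_k^2$ for $k\notin\mathcal K$. This gives Eq.~\eqref{eq:oracle}. The total
failure probability is at most $\delta/2+\delta/4+e^{-n/2}\le\delta$. \qed

\subsection{Proofs of Corollaries~\ref{cor:factors} and~\ref{cor:generic}}

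Theorem~\ref{thm:oracle} gives $\|\hat M-M\|_F\le r$, and Weyl's inequality then
bounds the singular values. The rank-$d$ truncation $\hat M_d$ satisfies
$\|\hat M_d-\hat M\|_F\le\|M-\hat M\|_F$, so $\|\hat M_d-M\|_F\le2r$. If $\hat P$ is
the projection onto $\hat{\mathcal U}$, then
\[
\sigma_d\|\sin\Theta(\hat{\mathcal U},\mathcal U)\|_F\le\|(I-\hat P)M\|_F
=\|(I-\hat P)(M-\hat M_d)\|_F\le2r.
\]
The same argument applies to $\mathcal V$. This proves Corollary~\ref{cor:factors}.

For Corollary~\ref{cor:generic}, let $U_k,V_k$ be the factors of $\nu_0$. Those of
$\nu$ are $D_1U_k$ and $D_2V_k$. The average of $D_1\Sigma_1D_1$ over all signs is
the diagonal part of $\Sigma_1$, which is $\preceq p_2I$. Likewise, the average of
$D_2\Sigma_2D_2$ is $\preceq p_1I$. So the average of $\sum_k\omega_k$ is at most
$dp$. Now apply Markov's inequality and Theorem~\ref{thm:oracle}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

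\noindent\textbf{Part (i).}
First let the errors have iid entries of variance $\omega/(2p_0)$, so that
$\omega_k=\omega$ for all factors. Restrict $M$ to vanish outside its first $d$
columns. By sufficiency of $\tilde M$, this is a normal means problem of dimension
$dp_0q_0$ and variance $\omega/(2p_0n)$. By (F5), the squared error
$cd\omega q_0/n$ is unavoidable.

Next let the $E_i$ be diagonal, with iid diagonal entries of variance $\omega/2$.
Again $\omega_k=\omega$ for all factors. Take $M=e_1e_1^\top\otimes\diag(\mu)$, where
$\mu\in\R^{p_0}$ is $d$-sparse. This is a sparse normal means problem with variance
$\omega/(2n)$. By (F5), the squared error $cd\omega\log p_0/n$ is unavoidable. The
larger of the two bounds is at least half their sum.

\medskip\noindent\textbf{Part (ii).}
By scaling, assume $\omega=2$. Put $K=p_0^{1/(8n)}$ and $\mu^2=K^2\log p_0/(4n)$.
For $1\le j\le p_0$, let $\Prob_j$ be the model with $M=\mu e_je_j^\top$ and diagonal
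errors. Their diagonal entries are independent, with variance $1$ in position $j$ and
$K^2$ elsewhere. This model belongs to $\mathcal P(1,2)$. Let $\Prob_0$ have $M=0$
and all diagonal variances equal to $K^2$. Since $\sum_iX_i^2=n$,
\[
\mathrm{KL}(\Prob_j\,\|\,\Prob_0)
=n\Bigl(\log K+\frac{1+\mu^2}{2K^2}-\frac12\Bigr)
\le n\log K+\frac{n\mu^2}{2K^2}=\frac14\log p_0.
\]
By Fano's inequality, if $p_0\ge16$, every rule misidentifies a uniformly chosen $j$
with probability at least $1/2$. The coefficients are at distance $\sqrt2\mu$ from
one another. So the squared error $\mu^2/2$ is unavoidable, as claimed.

\medskip\noindent\textbf{Part (iii).}
Let $r=100n$ and $a^2=\omega/(18p_0)$. Let $Z_1,\dots,Z_r$ be $p_0\times p_0$
standard Gaussian matrices and $\xi$ an $n\times r$ standard Gaussian matrix, all
independent. Put
\[
E_i=a\,r^{-1/2}\sum_{t=1}^r\xi_{it}Z_t.
\]
Given $Z=(Z_1,\dots,Z_r)$, these errors satisfy Condition~\ref{cond:dist}(a) with a
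covariance $\Sigma_Z$ whose range is spanned by the $\vect(Z_t)$.

Call $Z$ \emph{good} if $\|\Sigma_1\|,\|\Sigma_2\|\le9a^2p_0=\omega/2$ and the span
of the $Z_t$ contains no nonzero matrix of rank at most $2d$. By (F1), the first
property has probability at least $0.99$. The matrices of rank at most $2d$ form an
algebraic cone of codimension $(p_0-2d)^2$. This is at least $r$ when $n\le cp_0^2$,
so the second property holds almost surely. Consider the pairs $(\nu,\Sigma_Z)$ with
$Z$ good and $\nu$ of Kronecker rank at most $d$. They belong to
$\mathcal P(d,\omega)$.

Suppose that $\Sigma_Z$ is known. By Eq.~\eqref{eq:N}, every $p_0\times p_0$ block of
$\tilde M-M$ lies in the span of the $Z_t$. If $M'$ has rank at most $d$ and the same
property, then the blocks of $M-M'$ lie in that span and have rank at most $2d$.
Hence $M'=M$, and $\nu$ is determined exactly.

Now suppose that $\Sigma_Z$ is unknown. Draw $Z$ at random and reveal $\xi$ to the
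estimator. Given $\xi$, the columns of $\mathcal E$ are iid
$\mathcal N(0,a^2\xi\xi^\top/r)$. By (F1), $\xi\xi^\top/r\succeq I/4$ with
probability at least $0.99$. On this event, the data can be generated by adding
independent noise to a model whose errors have iid $\mathcal N(0,a^2/4)$ entries.
Draw $M$ from the prior given by (F5) for that model, as in the first half of
Part (i). Every estimator then has squared error at least $cd\omega q_0/n$ with
probability at least $0.99\times3/4$. Excluding the $Z$ that are not good leaves
probability greater than $1/2$. So the error probability exceeds $1/2$ for some pair
$(\nu,\Sigma_Z)$ with $Z$ good. \qed

\end{document}
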